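# QRAT⁺ Is Exponentially Stronger than QRAT on True QBFs When New Variables Are Limited

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QRAT⁺ proof system for quantified Boolean formulas (QBFs) strengthens the redundancy check of QRAT by taking quantifiers into account during unit propagation. As refutation systems, the two are known to be polynomially equivalent. We separate them on true formulas when new variables are limited. There are true $\forall\exists\forall\exists$ formulas of size $N$ that have polynomial QRAT⁺ proofs without new variables, whereas QRAT proofs without new variables need $2^{\Omega(\sqrt N)}$ steps. For $0<\varepsilon\le 1/2$, a bound of $2^{\Omega(N^\varepsilon)}$ holds even if QRAT is given a SAT oracle and $N^{1-\varepsilon}$ new variables. Some limit is necessary, since we also show that the systems are equivalent when new variables are unlimited. Finally, we consider $\forall\exists$ encodings of propositional unsatisfiability, with new variables placed after the universal block. For these, polynomial QRAT⁺ proofs with logarithmically many new variables exist exactly when polynomial Frege proofs do, while QRAT stays within bounded-depth Frege.

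## 1 Introduction

The QRAT proof system of Heule, Seidl, and Biere [14] certifies QBF preprocessing by adding and deleting redundant clauses. It checks redundancy by propositional unit propagation. Lonsing and Egly [17] replaced this check by QBF unit propagation on an abstraction of the formula. Their system QRAT⁺ detects redundancies that QRAT misses. In their experiments the gain was most visible on instances with many quantifier blocks. They did not compare the strength of the two proof systems.

Chew and Clymo [7] made this comparison for false formulas and showed that refutational QRAT simulates QRAT⁺ line by line. Refutational QRAT has since been related to other strong calculi [8]. A QRAT refutation can apply universal reduction to derive the clauses that QBF unit propagation finds. A proof of a *true* formula would instead have to delete such clauses again, and QRAT has no rule for that.

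We show that this difference has an exponential effect. We count the new variables of a proof, as is customary when propositional redundancy rules are compared [5,22]. In the propositional setting without new variables, the stronger rules PR and SR collapse to DRAT once deletion is unrestricted [5,9]. Awareness of quantifiers turns out to behave differently.

Our contributions are the following.

1. We give an *exponential separation* of QRAT⁺ from QRAT on true formulas without new variables (Theorem 2). The lower bound tolerates $N^{1-\varepsilon}$ new variables. It also holds for QIOR, the variant of QRAT that decides propositional implication exactly. Thus the hardness does not come from propositional implication checks, in the spirit of [3,6].
2. On a simple family of $\forall\exists$ formulas of size $N$, polynomial proofs need only $O(\log N)$ new variables in QRAT⁺, but $\Omega(N/\log N)$ in QRAT and QIOR (Corollary 2).
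3. For $\forall\exists$ encodings of unsatisfiability, with new variables after the universal block, QRAT⁺ with logarithmically many new variables *corresponds exactly to Frege*. With $2b$ additional quantifier blocks, $b$ fixed, polynomial QRAT⁺ proofs for torus Tseitin formulas need $n^{\Theta(1/b)}$ such variables. QRAT needs $n^{\Omega(1)}$ with any number of blocks (Corollary 3).
4. With *unlimited* new variables, the two systems are polynomially equivalent on true formulas (Proposition 1).

The upper bounds rest on one idea. An existential variable to the right of $h$ universal variables can store $2^h$ values, one for each assignment to them. A proof can therefore record a long computation in few variables. QRAT can write these records, and QBF unit propagation lets QRAT⁺ combine facts derived from different records. The universal variables act much like the prophecy variables of program verification [1].

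## 2 Preliminaries

We consider QBFs $\Pi.\psi$ in prenex CNF. The prefix $\Pi$ consists of alternating quantifier blocks, the last of which is existential. The matrix $\psi$ is a set of non-tautological clauses and need not mention every variable of $\Pi$. The *level* of a literal is the index of its block. We write $l'\le_\Pi l$ if the level of $l'$ is at most that of $l$. "Left of" and "right of" refer to strictly smaller and strictly larger levels. A *model* is a winning strategy of the existential player, viewed as a tree of assignments. Two clauses *clash* if their union is a tautology. Logarithms are binary.

The *height* of a propositional formula is its nesting depth over connectives of fan-in at most two. Its *depth* is the number of alternations of connectives. We use the following known results.

**Fact 1 ([20]; [12, Theorem 1.1]).** There is a constant $\lambda\ge1$ with the following property. Let $F$ be a CNF with at most $S$ clauses, $S\ge 2$. Let $\rho$ independently leave each variable unassigned with probability $p$ and otherwise assign it uniformly. Then $F[\rho]$ has decision tree depth at least $r$ with probability at most $(\lambda p\log S)^r$.

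**Fact 2.**

(a) A Frege proof of size $s$ of a formula of height $O(\log s)$ can be converted into one of size $s^{O(1)}$ in which all formulas have height $O(\log s)$ (Reckhow; see [15]).

(b) Extended resolution, extended Frege, and Frege with the substitution rule are polynomially equivalent [10,16].

(c) Frege proves in polynomial size that sums modulo 2, written as balanced formulas, can be reordered and regrouped. In particular, it refutes Tseitin formulas in polynomial size [4,21].

For odd $n$, the *torus Tseitin formula* $T_n$ has one variable for each edge of the $n\times n$ torus. It is the unsatisfiable 4-CNF stating that every vertex meets an odd number of true edges.

**Fact 3 ([13]).** There is $\gamma>0$ such that, for every fixed $d$ and all large odd $n$, depth-$d$ Frege refutations of $T_n$ have size at least $2^{n^{\gamma/d}}$.

## 3 Satisfaction Proofs in QRAT and QRAT⁺

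**Definition 1 ([14]).** Let $l\in C$ and $\bar l\in D$. The *outer clause* of $D$ is $\{l'\in D\mid l'\le_\Pi l,\ l'\ne\bar l\}$. The *outer resolvent* of $C$ with $D$ on $l$ is the union of this clause with $C\setminus\{l\}$.

**Definition 2 (cf. [14,17,18]).** Each of the following systems has a *test* for a clause $R$ with respect to $\Pi.\psi$. Tautologies pass every test.

- **QRAT:** unit propagation refutes $\psi\wedge\overline R$.
- **QRAT⁺:** unit propagation with universal reduction refutes $\psi\wedge\overline R$, after all blocks up to the maximum level in $R$ have been made existential.
- **QIOR:** $\psi\models R$.
- **QIOR⁺:** $R$ holds on every path of every model of $\Pi.\psi$.

A clause $C$ is *redundant* if it passes the test, or if for some existential *pivot* $l\in C$ all its outer resolvents on $l$ with clauses of $\psi$ pass the test.

Redundancy in QRAT implies redundancy in QRAT⁺ and in QIOR. Each of these implies redundancy in QIOR⁺. Deleting a clause that is redundant with respect to the remaining formula preserves the truth value [17].

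*Example 1.* Consider $\forall u\exists x\forall w\exists y.\,(\bar u\vee x\vee y)\wedge(w\vee\bar y)$. The clause $(\bar u\vee x)$ passes the test of QRAT⁺: we propagate $y$ and reduce $(w)$ to the empty clause. It fails the test of QIOR.

**Definition 3.** A *(satisfaction) proof* of $\Pi.\psi$ consists of a prefix $\Pi^*$, obtained by inserting *new variables* into $\Pi$, and a sequence of matrices $\psi=\psi_S,\psi_{S-1},\dots,\psi_0=\emptyset$. Each step adds an arbitrary clause, or deletes a clause that is redundant with respect to the remaining matrix under $\Pi^*$. The *length* of the proof is $S$, and its *size* is its number of symbols. The proof is *fully checked* if every added clause is redundant too.

The rules that remove universal literals, including extended universal reduction, are covered: add the shortened clause and delete the original one. Our lower bounds allow arbitrary additions, whereas the short proofs of our separation are fully checked.

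We always read a proof backwards, as a *construction* $\psi_0,\dots,\psi_S$ of $\psi$ from the empty matrix. A construction adds redundant clauses and drops arbitrary ones. All its QBFs $\Pi^*.\psi_t$ are true, so the empty clause never passes a test. Our upper bounds use four moves.

- **(M1)** Drop a clause.
- **(M2)** Add a resolvent of two present clauses, or a weakening of one.
- **(M3)** Add a clause that is *blocked*, i.e., all its outer resolvents on some existential pivot are tautologies.
- **(M4)** Add $C$ if $C\vee W$ is present, where $W$ consists of universal literals right of all literals of $C$.

The first three moves are valid in QRAT. Move (M4) is valid in QRAT⁺, because $W$ stays universal in the abstraction and is reduced to the empty clause once $C$ is falsified.

**Lemma 1 (cf. [7]).** Every QRAT⁺ construction can be converted in polynomial time, with the same prefix, into one that uses only (M1), (M2), (M4), and *pivot steps*. A pivot step adds a clause whose non-tautological outer resolvents on some existential pivot are all present.

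*Proof.* Let the non-tautological clause $R$, of maximum level $i$, pass the test. Let $l_1,l_2,\dots$ be the propagated literals, and let $D_j$ be the clause that propagates $l_j$. Every other literal of $D_j$ belongs to $R$, or is $\bar l_{j'}$ with $j'<j$, or is a universal literal of level above $i$ and right of $l_j$.

We derive the clauses $R\vee l_j$ in order. Resolve $D_j$ with the earlier ones, weaken by $R$, and apply (M4). Treating the conflict clause in the same way gives $R$. Then drop the intermediate clauses.

For an addition with pivot $l$, first derive all non-tautological outer resolvents in this way. They do not contain $\bar l$, so no further outer resolvents arise. Perform the pivot step and drop the clauses added for it. ∎

Consider a pivot step that adds $C$ to $\psi$ on $l$. Let $O$ be the conjunction of the outer clauses of all $D\in\psi$ with $\bar l\in D$. Every assignment satisfying $\psi$ has the following property.

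> **(P)** If $O$ is true, then setting $l$ to true satisfies $\psi\wedge C$. If $O$ is false, then $C$ is already true.

The second part holds because some outer clause is false while the corresponding outer resolvent is true.

The next two statements are proved in the appendix.

**Proposition 1.** With unlimited new variables, QRAT satisfaction proofs polynomially simulate QRAT⁺ satisfaction proofs.

**Lemma 2.** Suppose a construction of length $S$ uses only (M1)–(M4) and reduces only variables right of the first existential block. Then it can be made fully checked, with polynomial overhead and $O(\log S)$ further variables in that block.

## 4 A Lower Bound for QRAT and QIOR

Let $(u_{ij})$ be an $n\times n$ array of Boolean variables, $n\ge2$. A *line* is a row or a column. We number the lines $1,\dots,2n$ and write $u_\ell^j$ for the $j$-th entry of line $\ell$. Let $\chi_\ell=1$ for the first row and $\chi_\ell=0$ for all other lines. Line $\ell$ is *violated* if $\bigoplus_j u_\ell^j\ne\chi_\ell$. Summing the array by rows and by columns shows that some line is always violated.

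**Definition 4.** The QBF $\Phi_n$ has the prefix $\forall (u_{ij})\,\exists x_1,\dots,x_{2n},y_0,\dots,y_n$. Its matrix consists of $(x_1\vee\dots\vee x_{2n})$, $(\bar y_0)$, and, for all lines $\ell$ and $1\le j\le n$, the clauses expressing
$$x_\ell\to(y_j=y_{j-1}\oplus u_\ell^j),\qquad x_\ell\to(y_n\ne\chi_\ell).$$

The formula $\Phi_n$ is true. It has $\Theta(n^2)$ literal occurrences and $3n+1$ existential variables.

**Theorem 1.** There is $\delta>0$ with the following property. If $\Phi_n$ has a QIOR proof of length $S$ in which each matrix contains at most $k$ existential variables, then
$$k\log S\ge\delta n^2.$$

New variables may occur anywhere in the prefix, and the number of new universal variables is not restricted. The proof combines a random restriction with the usual adversary for Tseitin formulas (cf. [2,21]).

*Proof.* Put $p=1/(2\lambda\log S)$. If $pn<36$, then $k>3n$ gives $k\log S>n^2/(24\lambda)$. So assume $pn\ge36$, which implies $\log S\le n$. Put
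$$w=\tfrac29pn^2,\qquad r=k+2n+\lceil\log S\rceil\le2k.$$
We show that $3r>w$. This gives $k\log S>n^2/(54\lambda)$.

*Step 1: two successors.* Set all new universal variables to $0$. For an assignment $\alpha$ to the existential variables of $\psi_t$, let $F_{t,\alpha}$ be the resulting CNF in the $u_{ij}$. It has at most $S$ clauses. For all $t<S$ and $\alpha$ there are $\alpha_0,\alpha_1$ with
$$F_{t,\alpha}\models F_{t+1,\alpha_0}\vee F_{t+1,\alpha_1}.\tag{1}$$
Indeed, extend $\alpha$ by zeros to obtain $\alpha_0$. If the step drops a clause or adds an implied one, then $\alpha_0$ suffices. Otherwise it adds $C$ with a pivot $l$, and we obtain $\alpha_1$ from $\alpha_0$ by making $l$ true. If an assignment satisfies $\psi_t$ but not $C$, then it satisfies the outer clause of every clause containing $\bar l$. Making $l$ true therefore satisfies $\psi_{t+1}$.

*Step 2: a robust subgraph.* View the lines as the vertices of $K_{n,n}$ and the $u_{ij}$ as its edges. Let $H$ contain each edge independently with probability $p$. Call $H$ *robust* if removing any set of at most $w$ edges leaves a component with more than $n$ vertices. We call this the *giant* component.

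If $H$ is not robust, then after some such removal all components have at most $n$ vertices. Some union $A$ of them has between $2n/3$ and $4n/3$ vertices, and at most $w$ edges of $H$ leave $A$.

If a set $A$ of this size contains $i$ rows and $j$ columns, the number of edges of $K_{n,n}$ leaving it is
$$n(i+j)-2ij\ \ge\ n|A|-|A|^2/2\ \ge\ 4n^2/9.$$
By Chernoff's bound, $H$ contains at most $w$ of them with probability at most $e^{-pn^2/18}\le e^{-2n}$. Hence $H$ is robust with probability at least $1-4^ne^{-2n}\ge1/2$.

*Step 3: the restriction.* Choose a uniform assignment $\tau$ to all edges, independently of $H$. Let $\rho$ be its restriction to the edges outside $H$. The vector of line sums of $\tau$ is uniform among the vectors of even weight. So, for each line, the probability that exactly this line is violated is $2^{1-2n}$. Consequently, with probability at least $2^{-2n}$, the graph $H$ is robust and $\tau$ violates exactly one line, which lies in the giant component.

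By Fact 1, the probability that some $F_{t,\alpha}[\rho]$ has decision tree depth above $r$ is at most $S2^k2^{-r-1}\le2^{-2n-1}$. We fix $H$ and $\tau$ for which the first event occurs and the second does not.

*Step 4: the adversary.* Let $\sigma$ assign at most $w$ edges of $H$, and let $H_\sigma$ be $H$ without these edges. Call $\sigma$ *good* if some complete extension of $\rho\sigma$ violates exactly one line, and this line lies in the giant component of $H_\sigma$. The empty assignment is good. By flipping the edges of a path, we can move the violation to any line of that component. This has three consequences.

1. A subassignment of a good assignment is good, since the giant component can only grow.
2. If $\sigma$ is good and $|\sigma|+1\le w$, then $\sigma$ has a good extension to any further edge $e$ of $H$. To find it, move the violation into the giant component of $H_\sigma-e$ and read off the value of $e$.
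3. If $\sigma$ is good, then no line is violated by all complete extensions of $\rho\sigma$.

Suppose that $3r\le w$. We claim that for every $t$ there are $\alpha$ and a good $\sigma$ with $|\sigma|\le r$ such that $F_{t,\alpha}[\rho\sigma]$ is identically true. This is clear for $t=0$.

For the induction step, take $\alpha_0,\alpha_1$ from (1). Using consequence 2, extend $\sigma$ along the decision trees of $F_{t+1,\alpha_0}[\rho]$ and $F_{t+1,\alpha_1}[\rho]$. In total, at most $3r$ edges are assigned. By (1), one of the two leaves reached has value true. Keep only the assignment on the path to this leaf, which is good by consequence 1.

For $t=S$, the assignment $\alpha$ makes some $x_\ell$ true. Then $F_{S,\alpha}$ implies that $\ell$ is violated, contradicting consequence 3. ∎

The argument uses the prefix only to ensure that no $u_{ij}$ is a pivot. It therefore also applies if blocks merge when variables disappear during a proof.

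**Corollary 1.** Without new variables, proofs of $\Phi_n$ have length $2^{\Omega(n)}$ in all four systems of Definition 2.

*Proof.* In a true $\forall\exists$ formula, every assignment satisfying the matrix is a path of some model. Hence the tests of QIOR⁺ and QIOR coincide, and Theorem 1 applies with $k=3n+1$. ∎

## 5 Recording Computations under Universal Quantifiers

We now describe how QRAT⁺ exploits additional universal blocks. We compute Skolem functions by a program with few variables, and then reason about the values that the program has overwritten.

**Definition 5 (program, trace).** A *program* for $\Pi.\psi$ uses the variables of $\Pi$ and some *work variables*, which are placed in existential blocks of $\Pi$. It is a sequence of instructions $x:=g(v_1,\dots,v_m)$, where $g$ is a Boolean function and $m\le3$. We require the following.

- The target $x$ is existential. The arguments $v_j$ are distinct from each other and from $x$, and none is right of $x$.
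- Each argument is universal or has been written before.
- Each existential variable of $\Pi$ is written exactly once. Work variables may be overwritten.

We give a fresh name, called a *temporary*, to each value written to a work variable. The *trace* is the CNF that expresses each instruction by its $2^m$ clauses of width $m+1$, in terms of temporaries and variables of $\Pi$.

**Definition 6 (layout, local derivation).** A *$(b,h,q)$-layout* is a rooted tree of depth at most $b$ in which each node has at most $2^h$ children. Each node *stores* at most $q$ temporaries, and no temporary is stored twice on one branch. A clause is *visible* at a node if each of its temporaries is stored at that node or at an ancestor.

A *local derivation* is a sequence of pairs $(a,E)$, where $E$ is a clause visible at node $a$, such that one of the following holds for each pair:

- $E$ belongs to the trace;
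- $E$ is a resolvent or a weakening of clauses derived earlier at $a$;
- $E$ was derived earlier at the parent or at a child of $a$.

It *derives $\psi$* if it derives every clause of $\psi$ at the root.

**Lemma 3.** Given a program for $\Pi.\psi$ and a local derivation of $\psi$ on a $(b,h,q)$-layout, there is a construction of $\psi$ by (M1)–(M4) of size polynomial in these data. Its new variables are the work variables and those of a suffix
$$\exists Z_0\,\forall W_1\exists Z_1\cdots\forall W_b\exists Z_b,\qquad |Z_i|=q,\quad |W_i|=h,$$
appended to $\Pi$. Only variables of the $W_i$ are reduced.

*Proof.* Give each node $a$ of depth $i$ an *address*. This is an assignment to $W_1\cup\dots\cup W_i$ that extends the address of its parent and differs from those of its siblings. The *guard* $G_a$ is the negation of the address, written as a clause.

Represent the temporaries $z$ stored at $a$ by distinct variables $r_a(z)\in Z_i$. For a clause $E$ visible at $a$, let $E^a$ result from replacing each temporary by its representative on the branch to $a$.

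*Phase 1: running the program.* Between instructions, the matrix consists of the following clauses.

- *Links* $G_a\vee r_a(z)\vee\bar x$ and $G_a\vee\overline{r_a(z)}\vee x$, whenever the work variable $x$ currently holds $z$ and node $a$ stores $z$.
- *Records* $G_a\vee D^a$, whenever $D$ is a trace clause of an executed instruction and is visible at $a$.

To execute $x:=g(v_1,\dots,v_m)$, first drop all links containing $x$. Now $x$ does not occur in the matrix. Add the $2^m$ clauses that define $x$. They are blocked on their literals of $x$, since two of them with opposite literals of $x$ clash on some $v_j$, which is not right of $x$.

If $x$ is a work variable, let $z$ be its new temporary. For each node $a$ storing $z$, say of depth $i$, add the two links. We claim that they are blocked on their literals of $r=r_a(z)$.

The two links clash with each other on $x$, which is not right of $r$. Any other clause containing the variable $r$ is a link or record of a node $a'$ of depth at least $i$. The node $a'$ is neither $a$ nor a descendant of $a$, because there $r$ represents $z$, which has not been used so far. Hence $G_{a'}$ clashes with $G_a$ on a variable of $W_1\cup\dots\cup W_i$. That variable is left of $r$, so the clash occurs in the outer resolvent. This proves the claim.

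Each new record $G_a\vee D^a$ now follows by (M2). Take the corresponding defining clause of $x$, resolve its work variables with their links, and weaken by $G_a$. The guards of the links used are contained in $G_a$. Finally, drop all clauses that are neither links nor records.

*Phase 2: following the local derivation.* For each pair $(a,E)$ in turn, we obtain $G_a\vee E^a$. Trace clauses are present as records. Resolution, weakening, and the transfer from a parent to a child are instances of (M2).

Suppose that $E$ is transferred from a node $a$ of depth $i$ to its parent $a'$. Since $E$ is visible at $a'$, we have
$$G_a\vee E^a=(G_{a'}\vee E^{a'})\vee W,$$
where $W$ consists of literals of $W_i$ and all other literals are left of $W_i$. This transfer is an instance of (M4).

The guard of the root is empty, so we obtain all clauses of $\psi$. We drop the others. ∎

## 6 Separating QRAT⁺ from QRAT

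One additional universal block suffices to make $\Phi_n$ easy.

**Proposition 2.** $\Phi_n$ has a fully checked QRAT⁺ proof of polynomial size with $O(n)$ new variables and a prefix of the form $\forall\exists\forall\exists$.

*Proof.* We apply Lemma 3 with $b=1$, $h=O(\log n)$, and $q=O(n)$, followed by Lemma 2. Below, a temporary with an index $0$ denotes the constant $0$.

*The program.* Row by row, compute the partial row sums, column sums, and rectangle sums
$$A_{ij}:=A_{i,j-1}\oplus u_{ij},\qquad B_{ij}:=B_{i-1,j}\oplus u_{ij},\qquad P_{ij}:=P_{i,j-1}\oplus B_{ij}.$$
Keep the values $A_{in}$, and otherwise reuse the work variables of row $i-2$ for row $i$. Let $\Sigma_\ell$ be the sum of line $\ell$, which is some $A_{in}$ or $B_{nj}$. For $\ell=1,\dots,2n$, select the first violated line by
$$x_\ell:=\neg d_{\ell-1}\wedge(\Sigma_\ell\ne\chi_\ell),\qquad d_\ell:=d_{\ell-1}\vee x_\ell.$$
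Set $y_0:=0$. For $j=1,\dots,n$, compute
$$m_{j\ell}:=(\text{if }x_\ell\text{ then }u_\ell^j\text{ else }m_{j,\ell-1})\quad(1\le\ell\le2n),\qquad y_j:=y_{j-1}\oplus m_{j,2n},$$
using the same work variables for every $j$. In total there are $O(n)$ work variables.

*The layout.* The root stores all $A_{in}$, $P_{in}$, $B_{nj}$, $P_{nj}$, and $d_\ell$. It has three kinds of children. They store the following temporaries, except those already stored at the root.

- Child *row $i$* stores $A_{ij},B_{ij},P_{ij},B_{i-1,j},P_{i-1,j}$ for all $j$.
- Child *position $j$* stores $m_{j\ell}$ for all $\ell$.
- Child *line $\ell$* stores the $n$ partial sums of line $\ell$.

*The local derivation.* Every induction step below is an implication among constantly many variables. It therefore takes constantly many resolution and weakening steps.

1. At *row $i$*, derive $P_{ij}=P_{i-1,j}\oplus A_{ij}$ by induction on $j$. Transfer the case $j=n$ to the root.
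2. At the root, suppose that all $x_\ell$ are false. Unit propagation gives $d_\ell=0$ and $\Sigma_\ell=\chi_\ell$ for all $\ell$. It then gives $P_{nn}=1$ by step 1, and $P_{nn}=0$ by the instructions for the $P_{nj}$. This conflict yields a derivation of $(x_1\vee\dots\vee x_{2n})$.
3. At the root, derive $x_\ell\to d_{\ell'}$ for $\ell'\ge\ell$ by induction on $\ell'$. Deduce $(\bar x_\ell\vee\bar x_{\ell'})$ for all $\ell<\ell'$.
4. At *position $j$*, use step 3 to derive $x_\ell\to(m_{j\ell'}=u_\ell^j)$ for $\ell'\ge\ell$ by induction on $\ell'$. Deduce $x_\ell\to(y_j=y_{j-1}\oplus u_\ell^j)$ and transfer it to the root.
5. At *line $\ell$*, use step 4 to derive, by induction on $j$, that $x_\ell$ implies that $y_j$ equals the $j$-th partial sum of line $\ell$. The instruction for $x_\ell$ then gives $x_\ell\to(y_n\ne\chi_\ell)$. Transfer it to the root.

The remaining clause $(\bar y_0)$ belongs to the trace. ∎

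To avoid new variables altogether, we make the auxiliary variables part of the formula. Such padding is also used in propositional separations [5,22].

**Theorem 2.** There are explicit true $\forall\exists\forall\exists$ QBFs $\Phi_n^*$ with $N=\Theta(n^2)$ literal occurrences and the following properties.

(a) $\Phi_n^*$ has a fully checked QRAT⁺ proof of polynomial size without new variables.

(b) Every QRAT or QIOR proof of $\Phi_n^*$ with at most $m$ new existential variables in each matrix has length $2^{\Omega(n^2/(n+m))}$.

In particular, the length in (b) is $2^{\Omega(\sqrt N)}$ for $m=0$. It is $2^{\Omega(N^\varepsilon)}$ for $m\le N^{1-\varepsilon}$ and $0<\varepsilon\le1/2$.

*Proof.* Take the prefix of the proof in Proposition 2, and add a variable $z$ to its first existential block. The matrix of $\Phi_n^*$ is that of $\Phi_n$ together with the unit clause $(z)$ and the clause $L$ containing every variable positively.

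For (a), add $(z)$ by (M3) and $L$ by (M2). Then follow the construction of Proposition 2. Every outer resolvent with $L$ contains $z$, and so passes the test because of the unit clause. All steps therefore remain valid and fully checked. Moreover, once $L$ is present, every variable of the prefix occurs in the matrix.

For (b), dropping $L$ and $(z)$ turns a construction of $\Phi_n^*$ into one of $\Phi_n$. Each of its matrices has $O(n)+m$ existential variables, so Theorem 1 applies. ∎

## 7 Proof Theoretical Impact of Quantifier Blocks

With deeper layouts, QRAT⁺ can carry out arbitrary Frege reasoning with few variables.

**Definition 7.** A *Frege certificate of size $s$* for $\Pi.\psi$ consists of the following.

- For each existential $y$, a formula $f_y$ of height at most $\log s$ in the universal variables left of $y$.
- For each $C\in\psi$, a Frege proof of the balanced disjunction $C[f]$ obtained by substituting the $f_y$.

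These objects and the QBF have total size at most $s$.

**Theorem 3.** There is a constant $c$ with the following property. Let $\Pi.\psi$ have $e$ existential blocks and a Frege certificate of size $s$, and let $1\le b\le\log s$. Then $\Pi.\psi$ has a QRAT⁺ proof of size $s^{O(1)}$ with $2b$ additional blocks and $O(e\log s+b\,s^{c/b})$ new variables. No new variable is left of the first existential block. For $b=\lfloor\log s\rfloor$, the number of new variables is $O(e\log s)$.

The proof uses the Prover–Adversary game of Pudlák and Buss [19]. Cutting it into $b$ layers is analogous to the depth reduction in [11].

*Proof.* Concatenate the Frege proofs, and replace any variable other than the universal variables of $\Pi$ by a constant. By Fact 2(a), we may assume that all lines have height $O(\log s)$. Let $K$ be their balanced conjunction, in the order of the proof.

The program evaluates each $f_y$ depth first, with one instruction per node, and writes the result to $y$. It uses work variables in the block of $y$. It then evaluates $K$ in the last block. Two work variables per level of a formula suffice, so there are $O(e\log s)$ in total. Every node of these formulas has its own variable in the trace.

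*Claim.* For each $C\in\psi$ there is a decision tree of depth $O(\log s)$ that starts from the assignment falsifying $C$, queries variables of the trace, and always finds a falsified trace clause.

The tree stops as soon as its answers violate an instruction. It uses two procedures, each with $O(\log s)$ queries.

- *Comparison.* Suppose that two occurrences of the same formula have different values. Query the children of both, and continue with a pair of corresponding children that differ. At a pair of leaves, query their universal variable, if they have one. This always ends in a violated instruction.
- *Descent.* Suppose that a node of the top conjunction of $K$ is true. Query the path to any chosen line below it, together with the siblings on that path. Unless an instruction is violated, that line is true.

First query the root of $K$. If it is false, repeatedly query both children and move to the leftmost false one, until a line is reached. This line is false, and all earlier lines lie at or below true nodes. By descent, its premises are true. Query the constantly many nodes of this line and its premises that correspond to the scheme of the Frege rule used. Since the rule is sound, either an instruction is violated or two occurrences of one substituted formula differ. In the latter case, apply comparison.

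If the root is true, descent shows that $C[f]$ is true. Follow true disjuncts down to a substituted literal of $C$. That literal is false in the initial assignment. If it is universal, we find a violated instruction at once. Otherwise an occurrence of some $f_y$ has a value different from $y$, which is the value of the separately evaluated copy of $f_y$. Apply comparison. This proves the claim.

Label each node $v$ of the tree for $C$ by the clause $E_v$ consisting of $C$ and the negations of the answers leading to $v$. At a leaf, $E_v$ is a weakening of a trace clause. At an inner node, it is the resolvent of the labels of the children. The label of the root is $C$.

Join the trees for all $C$ by a balanced binary tree without queries. The result has depth $d=O(\log s)$. Put $h=\lceil d/b\rceil$ and cut this tree into pieces whose roots are at depths $0,h,2h,\dots$. The pieces form the nodes of a $(b,h,2^h)$-layout. Each piece stores the temporaries queried in it that are not stored at an ancestor.

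Every $E_v$ is visible at the piece containing $v$. If $v$ is the root of a piece, then $E_v$ is also visible at the parent piece. Deriving the labels bottom up, and transferring each $C$ to the root, therefore gives a local derivation of $\psi$. Since $2^h=O(s^{c/b})$ for a suitable $c$, Lemma 3 completes the proof. ∎

**Corollary 2.** $\Phi_n$ has polynomial QRAT⁺ proofs with $O(\log n)$ new variables. Polynomial QRAT or QIOR proofs need $\Omega(n^2/\log n)$ new variables.

*Proof.* Let $f_{x_\ell}$ say that $\ell$ is the first violated line. Let $f_{y_j}=\bigvee_\ell\bigl(f_{x_\ell}\wedge\bigoplus_{i\le j}u_\ell^i\bigr)$. Written in balanced form, these formulas have height $O(\log n)$, and Fact 2(c) gives a polynomial Frege certificate. Apply Theorems 3 and 1. ∎

For the converse direction, we expand all quantifiers after the leading universal block.

**Theorem 4.** Let $\forall U\exists Y.\psi$ have a QRAT⁺ proof of size $S$ with prefix $\forall U\,\Pi'$, where $\Pi'$ has $k$ variables in $b$ blocks. Then the tautology $\bigvee_{\beta\in\{0,1\}^Y}\psi[\beta]$ has a Frege proof of size $(2^kS)^{O(1)}$ and depth $O(b)$. If the given proof is a QRAT proof, the depth can be taken to be $O(1)$.

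*Proof.* Bring the construction into the form of Lemma 1. For a matrix $\theta$ and an assignment $\alpha$ to an initial sequence of blocks of $\Pi'$, define a formula $X(\theta,\alpha)$ over $U$ as follows. If $\alpha$ is complete, it is $\theta[\alpha]$. Otherwise it is the conjunction or the disjunction, according to the next quantifier, of the $X(\theta,\alpha\beta)$ over all assignments $\beta$ to the next block. These formulas have depth $O(b)$ and size $(2^kS)^{O(1)}$.

They are *monotone* in the following sense. Let $\alpha$ and $\alpha'$ assign the same blocks, and let $J$ be a formula over $U$. From $J\wedge\theta[\alpha\beta]\to\theta'[\alpha'\beta]$ for all completions $\beta$, we derive $J\wedge X(\theta,\alpha)\to X(\theta',\alpha')$ block by block.

For each step from $\theta$ to $\theta'$ we prove $X(\theta,\emptyset)\to X(\theta',\emptyset)$. It suffices to prove $X(\theta,\alpha)\to X(\theta',\alpha)$ for all $\alpha$ on some fixed initial sequence of blocks, and then to proceed outwards. For (M1) and (M2), take complete $\alpha$.

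Suppose that (M4) derives $C$ from $C\vee W$. Since $C$ is nonempty, $W$ contains no variable of $U$. Let $\alpha$ assign the blocks left of all of $W$, so that $C[\alpha]$ is a formula over $U$. Monotonicity gives
$$C[\alpha]\wedge X(\theta,\alpha)\to X(\theta',\alpha).$$
We also prove $X(\theta,\alpha\beta)\to C[\alpha]$ for every extension $\alpha\beta$ that makes no literal of $W$ true, starting with the complete ones. There it follows from the clause $C\vee W$. At an existential block we use all disjuncts. At a universal block we choose a conjunct that falsifies the literals of $W$ in that block. For empty $\beta$ we obtain $X(\theta,\alpha)\to C[\alpha]$, which finishes this case.

Suppose that a pivot step adds $C$ on $l$. Let $\alpha$ end with the block of $l$, and let $\alpha'$ be $\alpha$ with $l$ made true. Then $O[\alpha]$ is a formula over $U$. Both parts of (P) have short constant-depth proofs, so monotonicity gives
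$$O[\alpha]\wedge X(\theta,\alpha)\to X(\theta',\alpha'),\qquad \neg O[\alpha]\wedge X(\theta,\alpha)\to X(\theta',\alpha).$$
The block of $l$ is existential. Hence the required implication follows for all assignments that end just before this block.

For the empty matrix, $X$ is trivially provable. Chaining the implications gives $X(\psi,\emptyset)$, which implies $\bigvee_\beta\psi[\beta]$ block by block.

Finally, a QRAT proof remains valid if $\Pi'$ is replaced by a single existential block. This only enlarges outer resolvents, and the test of QRAT is preserved under weakening. In this case we may take $b=1$. ∎

Let $F$ be an unsatisfiable CNF over $U$. Repeat clauses until their number is a power of two, and index them as $F_\beta$ by the assignments $\beta$ to a set $Y$ of $O(\log|F|)$ variables. The true QBF
$$\mathrm{Search}(F):=\forall U\exists Y.\ \bigwedge_\beta\ \bigwedge_{l\in F_\beta}\bigl((Y\ne\beta)\vee\bar l\bigr)$$
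states that every assignment falsifies some clause of $F$.

**Corollary 3.** Consider proofs whose new variables are all right of $U$.

(a) A family of CNFs $F$ has polynomial Frege refutations if and only if the QBFs $\mathrm{Search}(F)$ have polynomial QRAT⁺ proofs with $O(\log|F|)$ new variables. If they have such proofs in QRAT, then the CNFs have polynomial bounded-depth Frege refutations.

(b) There are constants $c_1,c_2>0$ such that the following holds for every fixed $b\ge1$ and all large odd $n$.

- $\mathrm{Search}(T_n)$ has a polynomial QRAT⁺ proof with $2b$ additional blocks and $O(n^{c_1/b})$ new variables.
- Every QRAT⁺ proof of it with at most $2b$ additional blocks and at most $n^{c_2/b}$ new variables has size at least $2^{n^{c_2/b}}$.
- Every QRAT proof of it with at most $n^{c_2}$ new variables has size at least $2^{n^{c_2}}$, whatever the number of blocks.

*Proof.* The index of the first falsified clause of $F$ is computed by formulas of logarithmic height. Their correctness has short Frege proofs from $\neg F$. So a Frege refutation of $F$ gives a Frege certificate for $\mathrm{Search}(F)$ of polynomially related size, and Theorem 3 applies. Conversely, the tautology in Theorem 4 is $\neg F$ written as a DNF. This proves (a).

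In (b), the upper bound follows from Theorem 3 and Fact 2(c). For the lower bounds, let the proof have size $S$ and $m$ new variables. Theorem 4 and Fact 3 give $m+\log S\ge n^{\Omega(1/b)}$ for QRAT⁺, and $m+\log S\ge n^{\Omega(1)}$ for QRAT. ∎

Part (b) is a worst-case counterpart of the observation in [17] that abstractions help more when there are many quantifier blocks.

## 8 Conclusion

QRAT⁺ and QRAT are equivalent on false formulas [7], and on true formulas when new variables are unlimited. On true formulas with limited new variables, QRAT⁺ is exponentially stronger. Four quantifier blocks suffice for the separation, and exact propositional implication checks do not close the gap. On encodings of propositional unsatisfiability, logarithmically many new variables after the universal block give QRAT⁺ precisely the power of Frege.

Our short proofs add clauses as well as delete them. They support the suggestion in [17,18] that QRAT⁺ preprocessing may profit from clause addition. We do not know whether elimination alone, as implemented in QRATPre+ [18], can be exponentially stronger than arbitrary QRAT proofs without new variables. It would also be interesting to find a separating family in which the auxiliary variables arise from an application and not from padding.

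## A Appendix

### A.1 Proof of Proposition 1

Take a construction in the form of Lemma 1. Following the Skolem function extraction of [14], we build a list $\Delta$ of gate definitions of bounded fan-in.

Each existential variable gets an initial copy in its own block, defined to be $0$. At a pivot step on $l$, the variable of $l$ gets a new copy, defined by $l':=l\vee O$ in terms of the current copies. All gates of this definition are placed in the block of $l$. At the end, each existential variable is defined to equal its last copy. No gate has an argument to its right.

Let $C^t$ be the clause $C$ written in the copies that are current at time $t$. By induction on $t$, we prove $\Delta\to C^t$ for all $C\in\psi_t$ in Frege with substitution. Moves (M1) and (M2) are immediate, and pivot steps follow from (P).

For (M4), we have $\Delta\to C^t\vee W$. Let $\Delta'$ consist of the definitions whose level is at most the maximum level in $C$. Remove the other definitions one at a time, from last to first. To remove one, substitute its defining formula for its variable, which turns it into a tautology. At that point the variable occurs nowhere else in the implication, so the size stays polynomial.

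We obtain $\Delta'\to C^t\vee W$. The variables of $W$ occur neither in $\Delta'$ nor in $C^t$. Substituting constants that falsify $W$, and weakening, gives $\Delta\to C^t$.

In the end we have proofs of $\Delta\to C$ for all $C\in\psi$. By Fact 2(b), they yield polynomial extended resolution derivations of the clauses of $\psi$ from those of $\Delta$. A QRAT construction adds $\Delta$ by (M3). It then follows these derivations by (M2) and (M3), with the extension variables in the last block. Finally, it drops all clauses outside $\psi$. All translations take polynomial time. ∎

### A.2 Proof of Lemma 2

We must ensure that each dropped clause is redundant with respect to the remaining matrix. We use the familiar fact that clauses with clashing outer guards do not interfere in blocking checks.

Repeat the last matrix until the construction is $\psi_0,\dots,\psi_T$ with $T+1=2^h$. Add *clock* variables $c_1,\dots,c_h$ and a variable $v$ to the first existential block. Let $g(0)=0^h,g(1),\dots,g(T)$ be a Gray code. Let $K_t$ be the clause over the clock variables that is falsified exactly by $g(t)$. Define
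$$M_t=\{K_{t'}\mid t'<t\}\ \cup\ \{K_{t'}\vee D\mid t'\ge t,\ D\in\psi_{t'}\}.$$

*Reaching $M_0$.*

1. Add all clauses $\bar v\vee K_t\vee D$ with $D\in\psi_t$. They are blocked on $\bar v$. Here $t\ge1$, since $\psi_0$ is empty.
2. Add the clauses $(v\vee\bar c_i)$, which are blocked on $\bar c_i$.
3. Add $v\vee K_0$, which is blocked on $v$.
4. Derive $(v)$ and then all $K_t\vee D$ by resolution.
5. Drop all other clauses, each of which is subsumed. Then drop $(v)$, which is now blocked.

*From $M_t$ to $M_{t+1}$.* If $\psi_{t+1}$ has a new clause $C$, add $K_t\vee C$ by the same move as in the given construction. Move (M2) is unaffected by the guard. Move (M3) remains valid because distinct guards clash in the first existential block. Move (M4) remains valid because the reduced variables are right of that block.

Write $K_t=K\vee l$ and $K_{t+1}=K\vee\bar l$.

1. For each $D\in\psi_{t+1}$, add the resolvent $K\vee D$ and drop the subsumed clause $K_{t+1}\vee D$.
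2. Every clause containing $\bar l$ now contains some $K_{t'}\ne K_{t+1}$ with $\bar l\in K_{t'}$, and hence clashes with $K$. So $K_t$ is blocked on $l$. Add it, and drop the subsumed clauses $K_t\vee D$.
3. For each $D\in\psi_{t+1}$, restore $K_{t+1}\vee D$ by weakening. Drop $K\vee D$, which is the resolvent of this clause with $K_t$.

The resulting matrix is $M_{t+1}$.

*From $M_T$ to $\psi_T$.* From $K_0,\dots,K_{T-1}$, derive by resolution the unit clauses that set the clock to $g(T)$. Use them to derive every $D\in\psi_T$ from $K_T\vee D$. Every other clause is subsumed by one of these units or by a clause of $\psi_T$, and we drop it. Finally we drop the units, which are blocked.

The new construction has polynomial size and uses $h+1=O(\log S)$ further variables. ∎
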